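# ON THE SHARP LIMITS OF CONDITIONING AND STRATIFICATION IN RANDOM-DIRECTION MONTE CARLO SAMPLING

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the conditional-expectation and multiple-direction estimators that Schmeiser and Chen proposed for hit-and-run. We assume that the move along each line is a positive operator, that the direction of travel is a uniformly chosen member of the directions averaged, and that the integrand is square integrable with finite asymptotic variance. Either estimator then has asymptotic variance at most $(1+\sqrt6-\sqrt2)/2\approx1.0176$ times that of the plain average, and at least $1/2$ times that obtained by averaging over all directions. With exact sampling along lines, several directions give at most $(1+\sqrt2)/2\approx1.2071$ times the variance given by one.

With exact sampling, all three constants are best possible for permuted directions in every dimension $k\ge2$, and for orthogonal directions in the plane. Uniform densities and polynomial integrands suffice. The first constant is also best possible for one direction, with a uniform candidate and Metropolis or Barker acceptance. Thus the variance reduction sought by Schmeiser and Chen does not hold in general. For exact sampling with uniformly random orthogonal frames in dimension $k\ge3$, the worst ratio is $1+\Theta(k^{-2})$.

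Keywords: asymptotic variance, Barker's method, hit-and-run, Metropolis's method, Nikodym set, Rao–Blackwellization, stratified sampling.

## 1 Introduction

We study the estimation of $\int_{R^k}h(x)f(x)\,dx$ from a hit-and-run chain with stationary density $f$. Each iteration moves along a random line, so the observation $h(X_{i+1})$ can be replaced by its conditional expectation, a one-dimensional integral. Several such integrals through the current point can also be averaged. Each device lowers the variance of a single observation. We ask what it does to the variance of the time average.

Conditioning is known to reduce asymptotic variance in several settings: two-component Gibbs sampling [Liu, Wong and Kong, 1994], deterministic-sweep Gibbs sampling [Berg, Zhu and Clayton, 2019], and integration over a whole transition of a reversible chain [McKeague and Wefelmeyer, 2000; see also Azaïs, Henry and Péchoux, 2026]. It can also increase variance [Liu, Wong and Kong, 1994; Geyer, 1995]. The closest result is that of Delmas and Jourdain [2009], who condition on the proposed points. They show that this always helps under Barker's rule and can hurt under Metropolis's rule. Robert and Roberts [2021] survey the subject. These results concern the sign of the effect, and we know of no earlier sharp bound on its size.

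Our starting point is Schmeiser and Chen [1991]. Their Algorithm 1 uses the plain average, Algorithm 2 conditions on one direction, and Algorithm 3 averages over orthogonal or permuted directions. They prove that Algorithm 2 reduces variance if certain conditional covariances are nonnegative. They would like to remove that hypothesis, and they report no example in which it fails.

Write $\sigma_1^2,\sigma_2^2,\sigma_3^2$ for the three asymptotic variances, and $\sigma_\infty^2$ for the variance obtained by averaging over all directions. Put

$$\kappa_1=\frac{1+\sqrt6-\sqrt2}{2},\qquad \kappa_2=\frac{1+\sqrt2}{2}.$$

For exact sampling along lines and permuted directions, we prove that in every dimension $k\ge2$

$$\sup\frac{\sigma_3^2}{\sigma_1^2}=\kappa_1,\qquad \sup\frac{\sigma_3^2}{\sigma_2^2}=\kappa_2,\qquad \inf\frac{\sigma_3^2}{\sigma_\infty^2}=\frac12. \tag{1.1}$$

Throughout, such extrema range over densities $f$ and square-integrable $h$ with $\sigma_1^2<\infty$ and a positive denominator. With exact sampling, one line integral per iteration never hurts, yet by (1.1) adding more can be worse than using none. With a uniform candidate and Metropolis or Barker acceptance, one line integral can already hurt, and $\sup\sigma_2^2/\sigma_1^2=\kappa_1$.

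Section 2 defines the samplers and Section 3 proves the bounds. Section 4 shows how hit-and-run can imitate certain finite chains, and Section 5 uses this to prove sharpness. Sections 6 and 7 treat random orthogonal frames and normal densities. Section 8 is a discussion.

## 2 Samplers and Estimators

Let $k\ge2$, let $S=\{f>0\}$, and let $\phi$ be the law with density $f$. Inner products are those of $L^2(\phi)$. Let $\nu$ be the uniform law on the unit sphere $\partial B$, and let $D\sim\nu$.

A *step* is a family of $\phi$-reversible kernels $P_d=P_{-d}$ that move $x$ along the line $x+Rd$. Put $P=E\,P_D$. The step is *positive* if $\langle g,P_dg\rangle\ge0$ for all $g$ and $d$. Schmeiser and Chen consider the following steps.

- The *exact step* samples from $f$ restricted to the line. Their Candidate Set I also allows a symmetric acceptance probability to follow.
- The *chord step*, for bounded $S$, draws a candidate $y$ uniformly from the intersection of $S$ with the line. It accepts with Barker's probability $f(y)/(f(x)+f(y))$ or Metropolis's probability $\min(1,f(y)/f(x))$.
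- The *random-walk step* draws the signed distance from a fixed symmetric density and accepts by either rule.

**Lemma 2.1** *These steps are all positive, provided that a Metropolis random-walk step uses a density with nonnegative characteristic function, such as the normal, Cauchy or double exponential.*

**Proof:** Work on one line. The exact step is an orthogonal projection, and adding rejections only decreases $\langle g,(I-P_d)g\rangle$.

In the other cases the candidate density $q(s,t)$ is symmetric. For Barker's rule, the inequality $\frac{xy}{x+y}(a-b)^2\le xa^2+yb^2$ gives $\langle g,(I-P_d)g\rangle\le\|g\|^2$.

For Metropolis's rule we use level sets, as in Rudolf and Ullrich [2013]. Rejections contribute a nonnegative amount to $\langle g,P_dg\rangle$. With $g_r=g1_{\{f>r\}}$, acceptances contribute $\int_0^\infty\iint q(s,t)g_r(s)g_r(t)\,ds\,dt\,dr$. This is nonnegative because $q$ is a positive semidefinite kernel. ■

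A *scheme* is a random list $(D^1,\dots,D^N)$ of directions, each with law $\nu$, such that $D^1$ is conditionally uniform on the unordered list $U$. We use three kinds.

- The *single-direction scheme* has $N=1$.
- An *orbit scheme* has $D^1=D$ and $U=\{OD:O\in G\}$, where $G\not\subset\{I,-I\}$ is a finite group of orthogonal matrices. Permutation matrices give Step 2′ of Schmeiser and Chen's Algorithm 3. Quarter turns give their Step 2 when $k=2$.
- The *frame scheme* uses the columns of a Haar-distributed orthogonal matrix. This is their Step 2 with a uniformly random completion.

Put $A_U=N^{-1}\sum_jP_{D^j}$, so that $E\,A_U=P$.

**Algorithm**

step 0. Draw $X_0$ from $\phi$ and put $i=0$.

step 1. Draw a new list $(D_i^1,\dots,D_i^N)$ from the scheme.

step 2. Record $h(X_i)$, $P_{D_i^1}h(X_i)$, $A_{U_i}h(X_i)$ and $Ph(X_i)$.

step 3. Draw $X_{i+1}$ from $P_{D_i^1}(X_i,\cdot)$, increase $i$, and return to step 1.

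For the four recorded sequences, in order, $\sigma_1^2,\sigma_2^2,\sigma_3^2,\sigma_\infty^2$ denote the limits of $n$ times the variance of the mean of $n$ terms. Note that $\sigma_2^2$ is $\sigma_3^2$ for the single-direction scheme.

## 3 Bounds on the Asymptotic Variance

We first express the four variances in a common form. Let

$$Q_1=I,\qquad Q_2=E\,P_D^2,\qquad Q_3=E\,A_U^2,\qquad Q_\infty=P^2,$$

and let $w_n(p)=1+2\sum_{j=1}^{n-1}(1-j/n)p^j$. On $[0,1]$, $w_n$ increases to $w(p)=(1+p)/(1-p)$.

**Lemma 3.1** *Let $h\in L^2(\phi)$ have mean zero, and let $a\in\{1,2,3,\infty\}$. For sequence $a$, $n$ times the variance of the mean of $n$ terms is $\langle h,Q_aw_n(P)h\rangle$. If the step is positive and $h=(I-P)F$ with $F\in L^2(\phi)$, then*

$$\sigma_a^2=\langle (I-P)F,\;Q_a(I+P)F\rangle. \tag{3.1}$$

**Proof:** Let $Y_i=A_{U_i}h(X_i)$. Given $X_0$ and $U_0$, the point $X_1$ has law $A_{U_0}(X_0,\cdot)$. For $j\ge1$ we have $E(Y_j\mid X_0,U_0,X_1)=P^jh(X_1)$. Hence

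$$E\,Y_0Y_j=E\langle A_Uh,A_UP^jh\rangle=\langle h,Q_3P^jh\rangle,$$

and this also holds for $j=0$. Summing gives the first claim for $a=3$. The other cases are obtained in the same way.

On $[0,1]$, $(1-p)w_n(p)\to(1+p)1_{\{p<1\}}$ boundedly. The $P$-invariant part of $F$ is fixed by almost every $P_d$, and hence by $Q_a$. It is also orthogonal to $h$. This gives (3.1). ■

**Theorem 3.1** *Consider a positive step, any scheme, and $h\in L^2(\phi)$ with $\sigma_1^2<\infty$. Then all four limits exist and*

$$\tfrac12\sigma_\infty^2\le\sigma_3^2\le\kappa_1\sigma_1^2. \tag{3.2}$$

*For the exact step, we also have $\sigma_2^2\le\sigma_1^2$ and $\sigma_3^2\le\kappa_2\sigma_2^2$.*

The inequality $\sigma_2^2\le\sigma_1^2$ is that of Liu, Wong and Kong [1994], with the line as the second component.

**Proof:** Center $h$. Let $\mu_h$ be its spectral measure for $P$, which is carried by $[0,1]$, and let $d\mu=w\,d\mu_h$. Monotone convergence gives $\sigma_1^2=\int d\mu$ and $\sigma_\infty^2=\int p^2d\mu$. For the exact step $Q_2=P$, so $\sigma_2^2=\int p\,d\mu\le\sigma_1^2$.

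Write $Q_3=P^2+R$, where $R=E(A_U-P)^2$. Since $0\le A_U\le I$, we have $A_U^2\le A_U$. Therefore

$$0\le R\le\tau(P-P^2) \tag{3.3}$$

with $\tau=1$. We keep $\tau$ for use in Section 6. The operator $R$ need not commute with $P$.

Put $g_n=w_n(P)h$. Since $p(1-p)w^2\le2w$, (3.3) and dominated convergence show that $R^{1/2}g_n$ is a Cauchy sequence. Thus $\sigma_3^2=\sigma_\infty^2+\lim\langle h,Rg_n\rangle$ exists. For $t>0$,

$$4t\langle h,Rg_n\rangle=\|R^{1/2}(h+tg_n)\|^2-\|R^{1/2}(h-tg_n)\|^2. \tag{3.4}$$

Take $t=1$, drop the first term on the right, and apply (3.3) to the second. This gives

$$\sigma_3^2\ge\int\Big(p^2-\frac{p^3}{1+p}\Big)d\mu=\int\frac{p^2}{1+p}\,d\mu\ge\tfrac12\sigma_\infty^2 .$$

Dropping the second term instead gives, for every $t>0$,

$$\sigma_3^2\le\int\psi\,d\mu,\qquad \psi(p)=p^2+\frac{\tau p\,\{1-p+t(1+p)\}^2}{4t(1+p)}. \tag{3.5}$$

With $\tau=1$ and $t=2(\kappa-1)$,

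$$\psi(p)=\frac{\kappa p(1+p)}2+\frac{p(1-p)^2}{8(\kappa-1)(1+p)}.$$

Put $c=4\kappa(\kappa-1)$. Then $\psi(p)\le\kappa$ whenever $c(1+p)(2+p)\ge p(1-p)$. For $\kappa=\kappa_1$ we have $c=7-4\sqrt3$ and

$$c(1+p)(2+p)-p(1-p)=(1+c)\Big(p-\frac{\sqrt3-1}2\Big)^2\ge0.$$

This proves (3.2). Similarly, $\psi(p)\le\kappa p$ whenever $c\ge(1-p)/(1+p)$. For $\kappa=\kappa_2$ we have $c=1$, which proves the last claim. ■

## 4 Imitating Finite Chains

To prove sharpness we must control which parts of $S$ are joined by lines in each direction.

Take a finite tree with vertex set $V$ and weights $v_i>0$ that sum to one. Give each edge $e$ a Borel set $J_e=-J_e\subset\partial B$, and call $e$ *open* in the directions $d\in J_e$. Let $C_d(i)$ be the set of vertices joined to $i$ by paths of open edges, including $i$ itself. Put

$$q_d(i,j)=\frac{v_j\,1\{j\in C_d(i)\}}{\sum_{l\in C_d(i)}v_l}.$$

**Theorem 4.1** *For every $k\ge2$ and $\delta>0$ there are disjoint sets $S_i\subset R^k$, $i\in V$, each a finite union of bounded open boxes, with volumes proportional to $v_i$ and with the following property. Let $S=\bigcup S_i$, and let $\ell$ be the line with direction $D$ through an independent uniform point of $S_i$. Then, for all $i$ and $j$,*

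$$E\left|\frac{\operatorname{length}(S_j\cap\ell)}{\operatorname{length}(S\cap\ell)}-q_D(i,j)\right|<\delta. \tag{4.1}$$

**Proof:** See Appendix A. ■

A *finite model* consists of such a tree, masses $\pi_i>0$ that sum to one, and one of the two acceptance rules. Let $a(j\mid i)$ be the acceptance probability computed from the levels $\pi_i/v_i$. The model's kernels are $K_d(i,j)=q_d(i,j)a(j\mid i)$ for $j\ne i$, with the remaining probability at $i$. Put $K=E\,K_D$.

The model is *exact* if $\pi=v$ and the rule is Metropolis's. Given a scheme and $F:V\to R$, the four *model variances* are defined by (3.1), with $K_d$ and $\pi$ in place of $P_d$ and $\phi$.

**Corollary 4.1** *The four model variances can be approximated simultaneously, as closely as desired, by those of a chord step in $R^k$ with the same scheme and rule. The density is piecewise constant on finitely many boxes, and the integrand is a polynomial. For an exact model, the density is uniform and the step is exact.*

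**Proof:** On $S_i$ put $f=\pi_i/\operatorname{vol}(S_i)$ and $\iota=i$. By (4.1), for every $g:V\to R$,

$$E\|P_D(g\circ\iota)-(K_Dg)\circ\iota\|^2\to0\quad\text{as }\delta\to0.$$

By averaging, the corresponding statements hold for $A_U$ and $P$. All these operators are contractions, so the statements extend to their products. Hence (3.1), with $h=(I-P)(F\circ\iota)$, converges to the model variance.

Now fix $\delta$. The transition density on $S$ is at least $c_k\min_{i,j}a(j\mid i)/(\operatorname{diam}S)^k$, where $c_k>0$. Thus $P$ satisfies Doeblin's condition and has a spectral gap. The four variances are therefore continuous in $h\in L^2(\phi)$, and polynomials are dense in that space. ■

## 5 Sharpness of the Bounds

In the examples, the chain occasionally visits a small region and then falls into one of several long-lived modes. The time spent in the small region says little about which mode comes next. The conditioned observations, however, depend on the directions available at the moment of exit. They are therefore correlated with the long stay that follows.

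Every vertex below is either *light* or *heavy*. Light vertices have masses $\varepsilon m_i$ with $\sum m_i=1$. Heavy vertices share the mass $1-\varepsilon$ equally, and no direction joins two of them. By reversibility, a heavy vertex is left with probability $O(\varepsilon)$. As $\varepsilon\to0$, the kernels converge to limits in which the heavy vertices are absorbing.

Fix $F$ and put $h=(I-K)F$. By (3.1),

$$\sigma_1^2=2\langle F,(I-K)F\rangle-\|h\|^2,\qquad \sigma_1^2-\sigma_a^2=\langle h,(I-Q_a)(2F-h)\rangle. \tag{5.1}$$

Heavy vertices contribute $O(\varepsilon^2)$ to $\|h\|^2$ and to the last inner product. The limits $s_a=\lim\sigma_a^2/\varepsilon$ can therefore be computed from the limiting kernels at the light vertices, together with

$$\langle F,(I-K)F\rangle=\tfrac12\sum_{i,j}\pi_iK(i,j)\{F(i)-F(j)\}^2 .$$

**Lemma 5.1** *Let $0<p<\theta<1$ with $\theta(1-\theta)<2/9$, let $\zeta,\omega\in R$, and put*

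$$\gamma=\Big\{\frac{p(1-\theta)(\theta-p)}{2(1+p)}\Big\}^{1/2}.$$

*(a) For every orbit scheme there are exact models and a function $F$ with*

$$s_1=\zeta^2+\omega^2,\quad s_2=\zeta^2+p\omega^2,\quad s_\infty=\zeta^2+p^2\omega^2,\quad s_3=\zeta^2+2\gamma\zeta\omega+p\theta\omega^2. \tag{5.2}$$

*(b) For the single-direction scheme and either acceptance rule, there are models and a function $F$ with the same $s_1$, $s_\infty$ and $s_3$.*

**Proof:** Put $r=p/\theta$.

*The models for (a).* Modulo sign, $G$ has order $N'\ge2$ and acts freely on unoriented directions outside a null set. Choose a Borel fundamental domain, and a subset of it with relative measure $r$. Let $J_a$ be the union of $\lceil N'/2\rceil$ translates of this subset, $J_b$ the union of its other translates, and $J_c$ the remaining directions.

With probability $1-r$, the orbit lies in $J_c$. Otherwise a fraction $\lambda=\lceil N'/2\rceil/N'\in[1/2,2/3]$ of it lies in $J_a$, and the rest lies in $J_b$.

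Take light vertices $1,2$ and heavy vertices $0,1',2'$. The edge $\{1,2\}$ is open on $J_a$. The edge $\{2,0\}$ is open on $J_b$. The edges $\{1,1'\}$ and $\{2,2'\}$ are open on $J_c$.

Consider the limiting kernels on functions that vanish at $0$, and regard the light values as an element of $L^2(m)$. A direction in $J_a$ projects them onto the constants. A direction in $J_b$ projects them onto the multiples of $1_{\{1\}}$. The mixture of these projections with weights $\lambda$ and $1-\lambda$ has trace $1$ and determinant $\lambda(1-\lambda)m_2$. Since $\lambda(1-\lambda)\ge2/9$, we can choose $m_2\in(0,1)$ so that $\theta$ is an eigenvalue. Let $u$ be a unit eigenvector.

Let $F_{x,y}$ equal $0$ at $0$, $xu_i$ at $i$, and $yu_i$ at $i'$. In the limit,

$$A_UF_{x,y}=\begin{cases}F_{\theta x,y}&\text{with probability }r,\\ F_{y,y}&\text{with probability }1-r,\end{cases} \tag{5.3}$$

$$\varepsilon^{-1}\langle F_{x,y},(I-K)F_{x,y}\rangle\to r(1-\theta)x^2+(1-r)(x-y)^2. \tag{5.4}$$

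*The models for (b).* Take one light vertex $1$ and heavy vertices $0,1'$. The edge $\{1,0\}$ is open on a symmetric set of measure $r$, and $\{1,1'\}$ is open on its complement. Let

$$(v_0,v_1,v_{1'})=\big((1-\theta)\sqrt\varepsilon,\ \theta\sqrt\varepsilon,\ 1-\sqrt\varepsilon\big).$$

The level $\pi_1/v_1$ tends to zero, while the other two levels are bounded below. Under either rule, a candidate move from the light vertex to a heavy one is therefore accepted with probability tending to one. Thus (5.3) and (5.4) hold with $u_1=1$.

*The computation.* For real $\eta$ and $\xi$, take $F=F_{x,y}$ with

$$x=\frac\eta{1-p}-\xi,\qquad x-y=\frac\eta{1-p}+\frac{r(1-\theta)}{1-r}\,\xi.$$

By (5.3), in the limit $h=F_{\eta,0}$ and $Kh=ph$. Choose $\eta$ and $\xi$ so that

$$\omega=\eta\sqrt{w(p)},\qquad \zeta=\xi\Big\{\frac{2p(1-\theta)(1-p)}{\theta-p}\Big\}^{1/2}.$$

The right side of (5.4) is then $\eta^2/(1-p)+\zeta^2/2$, which gives $s_1$.

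For $Q=K$, $Q=K^2$ and $Q=Q_3$, the limiting light values of $(I-Q)(2F-h)$ are $u$ times

$$(1+p)\eta,\qquad (1+p)^2\eta,\qquad (1+p)\eta+p(1-\theta)(2x-\eta),$$

respectively. Here $2x-\eta=w(p)\eta-2\xi$ and $p(1-\theta)\eta\xi=\gamma\zeta\omega$. In (a) we have $Q_2=K$. Substitution in (5.1) gives (5.2). ■

**Theorem 5.1** *Fix $k\ge2$.*

*(a) For the exact step and every orbit scheme, the three equalities (1.1) hold. They still hold when $f$ is restricted to uniform densities on finite unions of boxes and $h$ to polynomials.*

*(b) For the chord step with either acceptance rule,*

$$\sup\sigma_2^2/\sigma_1^2=\kappa_1,\qquad \inf\sigma_2^2/\sigma_\infty^2=1/2 .$$

**Proof:** By Lemma 2.1, Theorem 3.1 and Corollary 4.1, it suffices to approach each constant by ratios of the forms (5.2).

The maximum of $s_3/s_1$ over $(\zeta,\omega)$ is the root greater than one of

$$(\kappa-1)(\kappa-p\theta)=\gamma^2.$$

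Take $\theta=1/\sqrt2$, which satisfies $\theta(1-\theta)<2/9$, and take $p=(\sqrt3-1)/2$. Then $p(1+p)=\theta^2=1/2$ and $\kappa_1=1/2+2p\theta$. At $\kappa=\kappa_1$, both sides equal $p^2+p\theta/2-1/4$. So the maximum is $\kappa_1$.

In (a), the maximum of $s_3/s_2$ is the root greater than one of $(\kappa-1)(\kappa-\theta)=\gamma^2/p$. Keep $\theta=1/\sqrt2$ and let $p\to0$. The right side tends to $\theta(1-\theta)/2$, and the root tends to $1/2+\theta=\kappa_2$.

Finally, take $\zeta=1$ and $\omega=-\gamma/(p\theta)$. As $p\to0$,

$$s_3=1-\frac{\gamma^2}{p\theta}\to\frac{1+\theta}2,\qquad s_\infty=1+\frac{\gamma^2}{\theta^2}\to1.$$

Now let $\theta\to0$. ■

These examples satisfy Doeblin's condition and have bounded $h$. A chain started at a fixed point can thus be coupled with a stationary chain so that their sums differ by $O(1)$ in $L^2$. Hence, by part (b), there are examples in which inequality (5.6) of Schmeiser and Chen [1991] fails for every starting point and all large $n$. The covariance hypothesis of their Theorem 5.2 cannot be dropped.

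## 6 Uniformly Random Orthogonal Frames

For $k\ge3$, a direction no longer determines its orthogonal frame. The extra randomness reduces the worst loss but does not remove it.

**Theorem 6.1** *There is an absolute constant $c>0$ such that, for the exact step, the frame scheme and every $k\ge3$,*

$$1+\frac c{k^2}\le\sup\frac{\sigma_3^2}{\sigma_1^2}\le\sup\frac{\sigma_3^2}{\sigma_2^2}\le1+\frac{(k+4)^2}{4k^2(k+1)^2}.$$

**Proof:** The middle inequality follows from Theorem 3.1.

*Upper bound.* Consider the operator that averages a function over the great sphere orthogonal to $d$. By the Funk–Hecke formula [Groemer, 1996], it multiplies spherical harmonics of degree $2j\ge2$ by

$$(-1)^j\frac{1\cdot3\cdots(2j-1)}{(k-1)(k+1)\cdots(k+2j-3)}\le\frac3{k^2-1}.$$

So the variance of the frame average of an even function is at most $\tau$ times its variance under $\nu$, where

$$\tau=\frac1k+\frac{k-1}k\cdot\frac3{k^2-1}=\frac{k+4}{k(k+1)}.$$

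Petrovic, Bardenet and Desolneux [2025] use this kind of expansion for integration on the sphere.

Apply the variance bound to $d\mapsto P_dg(x)$ and integrate over $x$. This gives (3.3) with the present $\tau$. In (3.5) take $t=\tau/2$. The function $\psi(p)/p$ is convex, with endpoint values $(1+\tau/2)^2/2$ and $1+\tau^2/4$. The second is the larger, so $\sigma_3^2\le(1+\tau^2/4)\sigma_2^2$.

*Lower bound.* Let $J_0$, $J_-$, $J_+$ be the sets on which $\sqrt k\,|d_1|$ lies in $[0,\frac12]$, $(\frac12,1]$, $(1,\infty)$, respectively. Their measures $p,p_-,p_+$ are bounded away from zero for $k\ge3$, since they are positive and have positive limits.

Use an exact model with one light vertex $L$ and two heavy vertices $\pm$, where $\{L,\pm\}$ is open on $J_\pm$. Put $H(L)=0$ and $H(\pm)=\pm1/p_\pm$, and take $F=1_L/(1-p)+\xi H$. In the limit, $h=1_L$.

Let $\bar\chi$ and $\bar y$ be the frame averages of $1_{J_0}$ and of $1_{J_+}/p_+-1_{J_-}/p_-$. In the limit, $A_U1_L=\bar\chi1_L$ and $A_UH=H+\bar y1_L$. Since $E\bar y=0$, we get $Q_3H=H+b1_L$ with $b=E\bar\chi\bar y$. By (5.1),

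$$s_1=w(p)+2\xi^2(p_+^{-1}+p_-^{-1}),\qquad s_3-s_1\ge2\xi b-w(p).$$

If $b>0$, the choice $\xi=w(p)/b$ gives

$$\frac{s_3}{s_1}\ge1+\frac{b^2}{b^2+2w(p)(p_+^{-1}+p_-^{-1})}.$$

By Corollary 4.1, it remains to show that $kb$ is bounded below by a positive constant. We have

$$b=(1-1/k)\{\Pr(D^2\in J_0\mid D^1\in J_+)-\Pr(D^2\in J_0\mid D^1\in J_-)\}.$$

Given $D^1=d$, the first coordinate of $D^2$ is distributed as $(1-d_1^2)^{1/2}W$, where $W$ is a coordinate of a uniform unit vector in $R^{k-1}$. Thus $\Pr(D^2\in J_0\mid D^1=d)$ is nondecreasing in $|d_1|$. Comparing its values at $d_1^2=1/k$ and $d_1^2=2/k$ gives

$$b\ge\tfrac23\,\nu(d_1^2>2/k)\,\Pr\Big(\frac1{2\sqrt{k-1}}<|W|\le\frac1{2\sqrt{k-2}}\Big).$$

Both probabilities are positive for every $k\ge3$. The first has a positive limit. The second is asymptotic to a positive multiple of $1/k$, because the density of $\sqrt kW$ converges locally uniformly to the standard normal density. ■

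## 7 A Normal Example

The regions of Theorem 4.1 are intricate, but a loss from extra directions occurs for simple densities too.

**Theorem 7.1** *For every $k\ge3$ there are a nondegenerate normal density and a linear integrand for which the exact step with permuted directions has $\sigma_3^2>\sigma_2^2$.*

**Proof:** See Appendix B. ■

## 8 Discussion

Under the assumptions of Theorem 3.1, conditioning can raise the asymptotic variance per iteration above that of the plain average, but by less than 1.77%. This comparison ignores the cost of the line integrals.

For the exact step, the loss is caused by dependence among the directions. With $N$ independent directions, $R=(P-P^2)/N$ commutes with $P$, and $\sigma_3^2=\sigma_\infty^2+(\sigma_2^2-\sigma_\infty^2)/N$. The variance then lies between $\sigma_\infty^2$ and $\sigma_2^2$. Theorem 5.1 shows that every orbit scheme can leave this interval at either end, and determines how far.

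Several cases remain open. We obtain only the order of the worst loss for the frame scheme with $k\ge3$. We do not know the sharp constants for log-concave densities or for random-walk steps. Theorem 3.1 does not cover steps that fail to be positive, or direction lists in which $D^1$ is not conditionally uniform.

## Appendix A: Proof of Theorem 4.1

The construction is a variant, for densities, of the "digital sundial" of Falconer [1986]. It uses the following result from that paper; see also Chang, Csörnyei, Héra and Keleti [2018].

*Nikodym sets.* For $n\ge2$ there is a Lebesgue null set $E\subset R^n$ such that every $x\in R^n$ lies on an affine hyperplane $H$ with $H\setminus\{x\}\subset E$.

Represent lines by pairs $(d,y)$ with $y\in d^\perp$, and give them the measure $\Lambda=\nu(dd)\,dy$. Put

$$Tg(d,y)=T_dg(y)=\int g(y+td)\,dt,\qquad \rho(a,b)=\int\min(|a-b|,1)\,d\Lambda.$$

Let $\mathcal D$ be the class of bounded probability densities with bounded support. Call a symmetric Borel set $J\subset\partial B$ *admissible* if, for every $g\in\mathcal D$, there are $g_n\in\mathcal D$ with $\rho(Tg_n,1_JTg)\to0$.

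Applying the definition twice shows that finite intersections of admissible sets are admissible. So are limits in $\nu$-measure, since $\rho(1_JTg,1_{J'}Tg)\le\nu(J\triangle J')$.

**Lemma A.1** *If $\alpha,\beta$ are linearly independent linear forms, then $J=\{d:\alpha(d)\beta(d)<0\}$ is admissible.*

**Proof:** Extend $\alpha,\beta$ to linear coordinates $(\alpha,\beta,z)$, with $z\in R^{k-2}$. For $\alpha(d)\ne0$ put $s=\beta(d)/\alpha(d)$. Lines parallel to $d$ are parametrized by

$$\big(\beta-s\alpha,\ z-\alpha\,z(d)/\alpha(d)\big). \tag{A.1}$$

We use the digit construction of Besicovitch sets described by Wolff [1999], who follows Sawyer. Put $c_j=(1-j/n)_+$. For $x=\sum x_j2^{-j}\in[0,1)$ in binary, put $\Psi_n(x)=\sum c_jx_j2^{-j}$. Since $c_j$ is nonincreasing, $\Psi_n$ is nondecreasing.

Let $(\xi,\xi',\xi'')$ be uniform on $[0,1]^k$. Let $b_n\in\mathcal D$ be the density of the point with coordinates

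$$(\xi,\ \Psi_n(\xi)+2^{-n}\xi'/n,\ \xi'').$$

The supports of the $b_n$ are uniformly bounded. Below, $C(d)$ denotes a finite constant independent of $n$.

If $s<0$, then $\Psi_n(x)-sx$ increases at rate at least $|s|$. The first coordinate in (A.1) thus has density at most $1/|s|$, and the remaining coordinates have conditional density at most one. Hence $T_db_n\le C(d)$.

If $0<s<1$, put $j_0=\lfloor n(1-s)\rfloor$. Then $0\le s-c_j\le(j-j_0)/n$ for $j>j_0$. Once the first $j_0$ digits of $\xi$ are fixed, the first coordinate in (A.1) lies in an interval of length $3\cdot2^{-j_0}/n$. Hence $T_db_n$ vanishes off a set of measure $C(d)/n$.

Given $g\in\mathcal D$, draw $M=\lceil n^{k-1/2}\rceil$ independent points $Z_i$ from $g$, and put

$$g_n(x)=\frac1M\sum_{i=1}^Mn^kb_n\big(n(x-Z_i)\big).$$

If $0<s<1$, then $T_dg_n$ vanishes off a set of measure $Mn^{1-k}C(d)/n\to0$.

If $s<0$, then $E\,T_dg_n$ is the convolution of $T_dg$ with an approximate identity. Also

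$$\int\operatorname{Var}\big(T_dg_n(y)\big)\,dy\le n^{k-1}C(d)/M\to0.$$

The supports are uniformly bounded, so $E\|T_dg_n-T_dg\|_1\to0$.

For each direction, the inner integral in $\rho(Tg_n,1_JTg)$ is at most $2$. Therefore

$$\limsup_n E\,\rho(Tg_n,1_JTg)\le2\nu(s>1).$$

Replacing $\alpha$ by a large positive multiple leaves $J$ unchanged and makes the right side arbitrarily small. ■

**Lemma A.2** *Every symmetric Borel set $J$ is admissible.*

**Proof:** Identify $d$ with $-d$. There is a null set $E$ of directions such that every $d$ lies on a projective hyperplane contained in $E\cup\{d\}$. For $k=2$, hyperplanes are points and we take $E=\emptyset$. For $k\ge3$, we take a Nikodym set in an affine chart and add the hyperplane at infinity.

Given $\delta>0$, choose a compact set $C\subset J^c$ and an open set $O\supset J^c\cup E$ with $\nu(O\setminus C)<\delta$. Each $d\in C$ lies on a hyperplane $\{l=0\}\subset O$. Choose a linear form $l'$ with $l'(d)\ne0$. The open set $W_d=\{|l|<t|l'|\}$ contains $d$. For small $t>0$ it lies in $O$, by compactness of the hyperplane.

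Up to a null set, the complement of $W_d$ is $\{(tl'+l)(tl'-l)<0\}$, which is admissible by Lemma A.1. Finitely many of the $W_d$ cover $C$. The intersection of their complements is admissible, and it differs from $J$ by a set of measure less than $\delta$. ■

We now prove the theorem in three stages.

*Densities.* For $g_i\in\mathcal D$, $i\in V$, define a function on lines by

$$\Delta=\sum_{j\in C_d(i)}|Tg_i-Tg_j|+\sum_{j\notin C_d(i)}\min(Tg_i,Tg_j),$$

where both sums run over unordered pairs $\{i,j\}$. We claim that $\int\Delta\,d\Lambda$ can be made arbitrarily small.

The proof is by induction on the tree, the case of one vertex being trivial. Attach a new leaf to a vertex $i$ by an edge $e$. By Lemma A.2, we can give the leaf densities $g^{(n)}$ with $\rho(Tg^{(n)},1_{J_e}Tg_i)\to0$.

On $J_e$, the functions $Tg^{(n)}$ and $Tg_i$ have the same integral, so they converge in $L^1$ by Scheffé's lemma. The new terms there converge to old terms involving $i$, or to zero. Off $J_e$ the leaf is isolated, and each new term $\min(Tg^{(n)},Tg_j)$ tends to zero in $L^1$ by dominated convergence. In the limit, $\int\Delta\,d\Lambda$ has at most doubled. This proves the claim.

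*Sets.* Fix such densities and a number $M\ge\sup\sum v_ig_i$. In each cube $Q$ of a grid with mesh $1/n$, choose disjoint open slabs with volumes $M^{-1}v_i\int_Qg_i$. Let $S_i$ be the union of the slabs with index $i$. Its volume is $v_i/M$.

The functions $u_n=M1_{S_i}-v_ig_i$ are uniformly bounded, are supported in a fixed ball, and tend weakly to zero. In polar coordinates,

$$\int(Tu_n)^2d\Lambda=c_k\iint\frac{u_n(x)u_n(y)}{|x-y|^{k-1}}\,dx\,dy.$$

This weakly singular kernel defines a compact operator on $L^2$ of the ball. Thus $Tu_n\to0$ in $L^2(\Lambda)$, and hence in $L^1(\Lambda)$. So $a_i=T(M1_{S_i})$ converges to $v_iTg_i$ in $L^1(\Lambda)$.

*Chord fractions.* The line $\ell$ has density $a_i/v_i$ with respect to $\Lambda$. The left side of (4.1) is therefore $v_i^{-1}\int\Phi_d(a)\,d\Lambda$, where

$$\Phi_d(a)=\Big|\frac{a_ia_j}{\sum_la_l}-a_iq_d(i,j)\Big|,\qquad \Phi_d(0)=0.$$

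On nonnegative vectors, $\Phi_d$ is 2-Lipschitz for the $\ell^1$ norm. It vanishes at every nonnegative multiple of $(v_l1\{l\in C\})_l$, for each component $C$ in direction $d$.

On a given line, take the component containing the index of the largest $Tg_l$, and use that largest value as the multiple. The resulting vector is within $\Delta$ of $(v_lTg_l)_l$. Hence

$$\int\Phi_d(a)\,d\Lambda\le2\int\Delta\,d\Lambda+2\sum_l\|a_l-v_lTg_l\|_1,$$

which can be made arbitrarily small. ■

## Appendix B: Proof of Theorem 7.1

Let $n_0$ be the unit vector proportional to $(1,1,2,3,\dots,k-1)$, and let $v_0=(e_1-e_2)/\sqrt2$. The only permutations that take $n_0$ to $\pm n_0$ are the identity and the exchange $O_*$ of the first two coordinates. The latter is the reflection in $v_0^\perp$. For small $\delta>0$, put

$$n=n_0\cos\delta+v_0\sin\delta,\qquad v=-n_0\sin\delta+v_0\cos\delta.$$

Let $f$ be the centered normal density with variance $\delta^2$ along $n$ and variance one on $n^\perp$.

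In standardized coordinates, linear integrands correspond isometrically to vectors. On them $P_d=I-ee^T$, where $e$ is the unit vector along $d+(\delta^{-1}-1)(d\cdot n)n$. Put $\Delta_d=nn^T-ee^T$. Then $\|\Delta_d\|\le\min(1,\delta/|d\cdot n|)$. Since $D\cdot n$ has a bounded density,

$$E\|\Delta_D\|^2=O(\delta),\qquad E\big(\|\Delta_D\|^2;\ |D\cdot n|>L\delta\big)=O(\delta/L). \tag{B.1}$$

By symmetry and (B.1), $P$ has an eigenvalue $O(\delta)$ on $n$ and an eigenvalue $1-O(\delta)$ on $n^\perp$. So $R$ and $P-P^2$ both have norm $O(\delta)$ on linear integrands. Since $E\Delta_D$ has $n$ and $v$ as eigenvectors,

$$\langle n,Rv\rangle=\frac1{k!}\sum_OE\langle\Delta_Dn,\Delta_{OD}v\rangle, \tag{B.2}$$

where the sum is over permutation matrices. The term $O=I$ vanishes by symmetry.

By (B.1) and the Cauchy–Schwarz inequality, the event $|D\cdot n|>L\delta$ contributes $O(\delta/\sqrt L)$ to each term. On its complement, write $D\cdot n=\delta t$. As $\delta\to0$, the measure $\nu/\delta$ converges there to a positive multiple of $dt\,da$, where $a$, the limit of $D$, is uniform on the unit sphere of $n_0^\perp$. We may therefore use bounded convergence on $|t|\le L$ and then let $L\to\infty$.

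If $O\notin\{I,O_*\}$, then $Oa\cdot n_0\ne0$ for almost every $a$. Hence $\Delta_{OD}\to0$, and the term is $o(\delta)$.

For $O=O_*$, put $\alpha=a\cdot v_0$ and $t'=t-2\alpha$. Then

$$\Delta_Dn\to\frac{n_0-ta}{1+t^2},\qquad \Delta_{O_*D}v\to\frac{\alpha(t'n_0+O_*a)}{1+t'^2}.$$

We have $a\cdot O_*a=1-2\alpha^2$, and $(1+t^2)(1+t'^2)$ is symmetric about $t=\alpha$. The integral over $t$ of the inner product of the two limits is thus

$$-2\alpha^2(1-\alpha^2)\int\frac{dt}{(1+t^2)(1+t'^2)}.$$

Since $k\ge3$, this is negative for almost every $a$. By (B.2), $\langle n,Rv\rangle=-c\delta+o(\delta)$ with $c>0$.

Take $F=n-Mv$, with $M$ fixed, and $h=(I-P)F$. Then $h=n+O(\delta)$ and $(I+P)F=n-2Mv+O(\delta)$. By (3.1),

$$\sigma_3^2-\sigma_2^2=\langle h,(R-P+P^2)(I+P)F\rangle\ge(2Mc-C)\delta+o(\delta),$$

where $C$ does not depend on $M$. Choose $M>C/(2c)$, and then choose $\delta$ small. ■
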